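# Near-Optimal Mean-Square Tracking With Exosystem-Based MPC Needs Artificial References of Worst-Case Order exp(Θ(√q))

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking model predictive control (MPC) with an exosystem-generated artificial reference adds only $q$ decision variables for a reference of order $q$. This article determines how far that exosystem must be enlarged to approach the least possible root-mean-square (RMS) error on references that need not be admissible. The plant is linear and controllable, its constraints are polytopic, and the terminal set is convex. Suppose the plant has one output, bounded by $\ell$, and the reference has RMS value $\sigma$ and consists of $q/2$ rationally independent tones of equal amplitude. Then an artificial reference of order $\bar q$ leaves an error of at least $\sigma-2\ell(\ln\bar q+4)/(\pi\sqrt q)$, for every horizon. Conversely, for a fixed plant, RMS bound and accuracy, order $\exp(O(\sqrt q))$ suffices for every undamped exosystem with solvable regulator equations. The terminal set used need not be polyhedral. Finally, for the constrained unit delay and the tones above, the trade-off is found exactly as $q\to\infty$: order $\exp(\pi\kappa\sigma\sqrt q/2)$ gives the error of the best memoryless limiter of exponential type $\kappa$.

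## I. Introduction

An artificial reference lets an MPC controller stay feasible when its target changes [2]. It also gives the controller something to follow when the target violates the constraints. Under standard assumptions, the closed loop then converges to the best admissible member of the chosen family of artificial references [5].

The choice of this family sets the number of decision variables. Steady states are used in [2], periodic trajectories in [3], and single sinusoids with an offset in [4]. In [3], the number of variables grows with the period. Han *et al.* [1] generate the artificial reference with the exosystem of the true reference. This takes only $q$ variables, where $q$ is the order of the exosystem, and it covers non-periodic signals. A periodic version has since been applied to output consensus [6].

The convergence result of [1] concerns admissible references. For non-periodic signals, admissibility is a severe requirement. A sum of $q/2$ equal, rationally independent tones with RMS value $\sigma$ has supremum $\sigma\sqrt q$. It can therefore be far from admissible while lying inside the constraints nearly all the time. The natural remedy is to add modes to the artificial exosystem, so that the artificial reference can flatten the rare peaks. The works above do not say how many modes this takes. A related question arises in tone reservation, where Boche and Farrell [7] show that a fixed bound on the peak forces the fraction of data tones to vanish. The general smoothing kernels of Bożejko and Pełczyński [8] use a number of frequencies exponential in $q$.

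This article shows that the right scale is exponential in $\sqrt q$. Three results are proved for controllers with the structure of [1], a convex terminal set, and an arbitrary undamped artificial exosystem.

- **Lower bound.** For every single-output plant, artificial references of order $\exp(o(\sqrt q))$ track the sum of tones above asymptotically no better than the zero output. The horizon and the weights have no effect on this (Theorem 1).
- **Matching designs.** For a fixed controllable plant, RMS bound and $\varepsilon>0$, order $\exp(O(\sqrt q))$ brings the error within $\varepsilon$ of the optimum over all controllers. The constant is independent of the frequencies and the period, provided the regulator equations are solvable (Theorem 2). For single-output plants and small $\varepsilon$, the worst-case order is thus $\exp(\Theta(\sqrt q))$ (Corollary 1).
- **Exact trade-off.** For the unit delay and the sum of tones above, the limiting relation between order and error is determined, including the constant $\pi/2$ in the exponent (Theorem 3).

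Several tools are classical. Averaging against product kernels to obtain a logarithmic bound goes back to work on Sidon sets. In particular, the logarithmic order in (13) below also follows from a lemma of Méla [9]; see [10, Remark 1.16]. Random sampling of frequencies is Maurey's method [11], used for sparse Fourier approximation by Bruck and Smolensky [12]. The convergence argument in Lemma 2 follows [2], [3]. To our knowledge, the matching construction, the limit law and their consequences for MPC are new.

Section II defines the class of controllers and reduces the problem to one about signals. Section III proves the lower bound. Section IV gives the matching designs and the exact trade-off. Section V works through a numerical case, and Section VI closes with open questions.

**Notation:** The unit circle in $\mathbb C$ is $\mathbb T$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_T^2=x'Tx$. For a bounded signal,
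$$\|f\|_{\rm rms}^2=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=0}^{\tau-1}\|f(t)\|^2 .$$
A signal has *spectrum in* a finite set $\Lambda\subset\mathbb T$ if $f(t)=\sum_{\lambda\in\Lambda}f_\lambda\lambda^t$ for $t\in\mathbb Z$. In that case the time average converges and $\|f\|_{\rm rms}^2=\sum\|f_\lambda\|^2$. A real matrix is *undamped* if it is diagonalizable over $\mathbb C$ with all eigenvalues in $\mathbb T$. We write $s_+=\max\{s,0\}$, and $\operatorname{sat}$ is the projection of $\mathbb R$ onto $[-1,1]$.

## II. Problem Formulation and Preliminaries

The plant and its constraint are
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t), \tag{1}$$
$$z(t)=(x(t),u(t))\in\mathcal Z, \tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. A trajectory of (1) is *admissible* if (2) holds for all $t\ge0$. The reference and the tracking error are
$$r(t+1)=Sr(t),\qquad y_r(t)=Q^er(t),\qquad e(t)=y(t)-y_r(t), \tag{3}$$
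with $r\in\mathbb R^q$. Time is counted from the last switch of the reference. Four assumptions hold throughout.

**(A1)** The state is measured and $(A,B)$ is controllable.

**(A2)** $\mathcal Z$ is a compact convex polytope and $0\in\operatorname{int}\mathcal Z$.

**(A3)** $S$ is undamped and $(S,Q^e)$ is observable.

**(A4)** The regulator equations $A\Pi_0+B\Gamma_0=\Pi_0S$, $C\Pi_0=Q^e$ have a solution.

Let $\mathcal R_\sigma$ be the set of $r(0)$ for which $\|y_r\|_{\rm rms}\le\sigma$. It is bounded by observability. Let $e_{\rm opt}(r(0))$ be the infimum of $\|e\|_{\rm rms}$ over all admissible trajectories. No controller that respects (2) can do better.

A *design of order* $\bar q$ consists of a horizon $N\ge1$ and the following data.

**(D1)** An undamped $\bar S\in\mathbb R^{\bar q\times\bar q}$ and matrices $\Pi,\Gamma,\Xi$ with
$$A\Pi+B\Gamma=\Pi\bar S,\qquad \bar S\Xi=\Xi S,\qquad C\Pi\Xi=Q^e.$$

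**(D2)** A gain $K$ such that $A_{\rm cl}=A+BK$ is Schur, and weights $Q,P,T\succ0$ with $A_{\rm cl}'PA_{\rm cl}-P+Q=0$ and $\bar S'T\bar S=T$.

**(D3)** A nonempty closed convex set $\mathcal Z_f$ such that every $(\bar x,\bar r)\in\mathcal Z_f$ satisfies $(A_{\rm cl}\bar x,\bar S\bar r)\in\mathcal Z_f$ and $(\bar x+\Pi\bar r,\,K\bar x+\Gamma\bar r)\in\mathcal Z$.

At time $t$, the controller solves
$$\min_{\bar r,\,v_0,\dots,v_{N-1}}\ \sum_{k=0}^{N-1}\|\bar x_k\|_Q^2+\|\bar x_N\|_P^2+\|\bar r-\Xi r(t)\|_T^2 \tag{4}$$
subject to
$$\begin{gathered}
\bar x_0=x(t)-\Pi\bar r,\qquad \bar x_{k+1}=A_{\rm cl}\bar x_k+Bv_k,\\
(\bar x_k+\Pi\bar S^k\bar r,\ K\bar x_k+\Gamma\bar S^k\bar r+v_k)\in\mathcal Z\quad(0\le k<N),\\
(\bar x_N,\bar S^N\bar r)\in\mathcal Z_f .
\end{gathered}\tag{5}$$
Write $\bar r^*(t)$, $\bar x^*(t)$, $v^*(t)$ for the optimal $\bar r$, $\bar x_0$, $v_0$, and $J^*(t)$ for the optimal cost. The applied input is $u(t)=K\bar x^*(t)+\Gamma\bar r^*(t)+v^*(t)$. A state is *feasible* if (5) has a solution. Feasibility does not depend on the reference.

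**Remark 1:** The controller of [1] is the case $\bar S=S$, $\Xi=I$, and the terminal sets in Lemmas 3 and 7 of [1] are closed and convex. A general design may add any undamped modes. Its order is the number of decision variables spent on the artificial reference.

A design is *$\varepsilon$-optimal on $\mathcal R_\sigma$* if
$$\|e\|_{\rm rms}\le e_{\rm opt}(r(0))+\varepsilon$$
for all $r(0)\in\mathcal R_\sigma$ and all feasible $x(0)$. The aim is to find the order that this requires.

The set of admissible artificial references is
$$\mathcal R_\infty=\{\bar r:\ (\Pi\bar S^k\bar r,\Gamma\bar S^k\bar r)\in\mathcal Z\ \text{ for all }k\ge0\}.$$
Since $\bar S$ is undamped, $\bar S^{k_i}\to I$ along some sequence $k_i\to\infty$. Hence $\bar S\mathcal R_\infty=\mathcal R_\infty$. The first lemma shows that the closed loop cannot outperform this set.

**Lemma 1:** For every design and every feasible $x(0)$:

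(i) $\bar r^*(t)$ is bounded, $\bar x^*(t)\to0$, and $\bar r^*(t+1)-\bar S\bar r^*(t)\to0$;

(ii) $\bar r^*(t)\in\mathcal R_\infty$ for all $t$;

(iii) with $f_t(k)=C\Pi\bar S^k\bar r^*(t)$,
$$\|e\|_{\rm rms}\ge\inf_{t\ge0}\|f_t-y_r(t+\cdot)\|_{\rm rms}.$$

*Proof:* (i) The minimum in (4) is attained, because the feasible set is closed and its intersections with sublevel sets of the cost are bounded. As in [1], (D2) and (D3) show that the shifted solution $\bar S\bar r^*(t)$, $(v_1,\dots,v_{N-1},0)$ is feasible at $t+1$ and has cost $J^*(t)-\|\bar x^*(t)\|_Q^2$. The feasible set is convex, and the quadratic part of the cost dominates $\|\bar r\|_T^2$. First-order optimality at $t+1$ therefore gives
$$J^*(t+1)+\|\bar r^*(t+1)-\bar S\bar r^*(t)\|_T^2\le J^*(t)-\|\bar x^*(t)\|_Q^2 .$$
Summation gives both limits. Boundedness follows from $\|\bar r^*(t)-\Xi r(t)\|_T^2\le J^*(0)$.

(ii) Extend the optimal prediction by $v_k=0$ for $k\ge N$. By (D3) it stays in $\mathcal Z$, and $\bar x_k\to0$. For fixed $k$, take the limit along the times $k+k_i$.

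(iii) As $W\to\infty$, the quadratic forms
$$\frac1W\sum_{k=0}^{W-1}\|C\Pi\bar S^k\bar r-Q^eS^kr\|^2$$
converge uniformly on bounded sets of $(\bar r,r)$. Given $\delta>0$, fix $W$ so that the form is within $\delta$ of its limit at every $(\bar r^*(t),r(t))$. By (i), $y(t+k)-f_t(k)\to0$ as $t\to\infty$ for each $k<W$. So for all large $t$, the mean of $\|e\|^2$ over $t,\dots,t+W-1$ is at least the squared infimum minus $2\delta$. Average over consecutive windows and let $\delta\to0$. ∎

Conversely, any finite set of frequencies that includes those of the reference can be turned into a design.

**Lemma 2:** Let $\Lambda\subset\mathbb T$ be finite, closed under conjugation, and contain the eigenvalues of $S$. Let $\sigma,\delta>0$ and $N\ge n$. There is a design of order $m|\Lambda|$ and horizon $N$, feasible on a neighborhood of the origin, such that
$$\|e\|_{\rm rms}\le\|Cx_s-y_r\|_{\rm rms}+\delta \tag{6}$$
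for all $r(0)\in\mathcal R_\sigma$, all feasible $x(0)$, and all admissible trajectories $z_s=(x_s,u_s)$ with spectrum in $\Lambda$.

*Proof:* Let $\bar r$ range over the real vector space of trajectories $z=(x,u)$ of (1) with spectrum in $\Lambda$. By controllability, $\ker[A-\lambda I\ \ B]$ has dimension $m$ for each $\lambda$, so this space has dimension $m|\Lambda|$. Let $\bar S$ be the time shift, let $(\Pi,\Gamma)$ be evaluation at time $0$, and let $\Xi r$ be the trajectory $(\Pi_0S^tr,\Gamma_0S^tr)$. For $\eta>0$ and $\mu\in(0,1)$, put
$$\|z\|_T^2=\|Cx\|_{\rm rms}^2+\eta^2\|z\|_{\rm rms}^2,\qquad \mathcal Z_f=\{0\}\times\mu\mathcal R_\infty .$$
With any $K,Q,P$ as in (D2), this is a design, and $\mathcal R_\infty$ is compact.

Choose $K_0$ with $(A+BK_0)^n=0$. If $\bar r\in\mu\mathcal R_\infty$ and $\bar x_0$ is small, then $v_k=(K_0-K)\bar x_k$ satisfies (5), because $(\bar x_k,K_0\bar x_k)\in(1-\mu)\mathcal Z$. The first two terms of (4) are then $O(\|\bar x_0\|^2)$. Taking $\bar r=0$ proves feasibility near the origin.

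Let $r^\circ(t)$ be the $T$-projection of $\Xi r(t)$ onto $\mu\mathcal R_\infty$. Then $r^\circ(t)=\bar S^tr^\circ(0)$, and $V^\circ=\|r^\circ(t)-\Xi r(t)\|_T^2$ is constant. Put $V(t)=\|\bar r^*(t)-\Xi r(t)\|_T^2$, and note that $\bar r^*(t)\in\mu\mathcal R_\infty$. For small fixed $\beta>0$ and large $t$, Lemma 1(i) makes the candidate $(1-\beta)\bar r^*(t)+\beta r^\circ(t)$ feasible. Hence, with $c$ independent of $\beta$ and $t$,
$$V(t)\le J^*(t)\le c(\beta^2+\|\bar x^*(t)\|^2)+(1-\beta)V(t)+\beta V^\circ .$$
Thus $\limsup V(t)\le V^\circ+c\beta$ for every small $\beta$. The projection inequality gives
$$\|\bar r^*(t)-r^\circ(t)\|_T^2\le V(t)-V^\circ\to0 .$$
Therefore $x(t)-\Pi r^\circ(t)\to0$, and
$$\begin{aligned}
\|e\|_{\rm rms}&\le\sqrt{V^\circ}\le\|\mu z_s-\Xi r(0)\|_T\\
&\le\|Cx_s-y_r\|_{\rm rms}+(1-\mu)\|Cx_s\|_{\rm rms}+\eta\|\mu z_s-\Xi r(0)\|_{\rm rms}.
\end{aligned}$$
Since $\mathcal Z$ and $\mathcal R_\sigma$ are bounded, (6) holds when $1-\mu$ and $\eta$ are small enough. ∎

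## III. Lower Bound on the Order

This section introduces the test reference, associates an analytic function with every bounded artificial reference, and bounds the error through the derivative of that function.

### A. Test Reference

Let $p=1$ and $q=2d$. Let $\omega_1,\dots,\omega_d,\pi$ be linearly independent over the rationals. The *multisine exosystem* has a block diagonal $S$, whose blocks are rotations by $\omega_1,\dots,\omega_d$, and $Q^e=[1\ 0\ \cdots\ 1\ 0]$. For arbitrary phases $\psi_j$, it generates
$$y_r(t)=a\sum_{j=1}^d\cos(\omega_jt+\psi_j),\qquad a=\frac{2\sigma}{\sqrt q}. \tag{7}$$
This signal has RMS value $\sigma$ and supremum $\sigma\sqrt q$.

By Weyl's equidistribution theorem, the time average of a continuous function of $\theta(t)=\omega t+\psi \pmod{2\pi}$ equals its expectation $\mathbb E$ under independent uniform angles $\theta_1,\dots,\theta_d$. Put $Y_d=a\sum_j\cos\theta_j$. By the central limit theorem, $Y_d$ converges in law to a Gaussian variable $Y$ with mean $0$ and variance $\sigma^2$. Since $\mathbb E e^{s\cos\theta_1}\le e^{s^2/4}$,
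$$\mathbb E e^{sY_d}\le e^{\sigma^2s^2/2},\qquad s\in\mathbb R. \tag{8}$$

### B. Bounded Signals With Few Frequencies

For real $w$, the Poisson kernel with parameter $\tanh(w/2)$ is
$$p_w(\vartheta)=\frac1{\cosh w-\sinh w\cos\vartheta}=\sum_{k\in\mathbb Z}\tanh(w/2)^{|k|}e^{ik\vartheta}. \tag{9}$$
It is positive, with mean $1$ and mean square $\cosh w$.

**Lemma 3:** Let $y_r$ be given by (7). Let $f$ be a real signal with spectrum in a set of at most $\bar q$ points and with $|f(t)|\le1$ for $t\ge0$. There is a real trigonometric polynomial $h(\theta)$ with $|h|\le1$ and
$$\|f-y_r\|_{\rm rms}^2\ge\mathbb E(h-Y_d)^2. \tag{10}$$
Moreover, $g(w)=\mathbb E\big[h\prod_jp_w(\theta_j)\big]$ extends analytically to $|\operatorname{Im}w|<\pi/2$, where
$$|g(w)|\le\bar q^{\,|\operatorname{Im}w|/\pi}. \tag{11}$$

*Proof:* Keep the terms of $f$ whose frequency has the form $e^{ik'\omega}$ with $k\in\mathbb Z^d$. By independence, $k$ is unique. These terms sum to $h(\theta(t))$, where $h=\sum_kh_ke^{ik'\theta}$ is real and has at most $\bar q$ terms. Parseval's identity gives (10).

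Let $\chi$ be a nonnegative trigonometric polynomial with $\mathbb E\chi=1$. The time average of $f(t)\chi(\theta(t))$ equals $\mathbb E[h\chi]$, because the discarded terms average to zero. Hence $|\mathbb E[h\chi]|\le1$. Taking products of Fejér kernels that concentrate at a point gives $|h|\le1$.

It follows that $|g|\le1$ on $\mathbb R$. By (9),
$$g(w)=\sum_kh_k\tanh(w/2)^{|k_1|+\dots+|k_d|}.$$
The map $\tanh(w/2)$ sends the strip $|\operatorname{Im}w|<\pi/2$ into the unit disc. On that strip,
$$|g|\le\sum_k|h_k|\le(\bar q\,\mathbb Eh^2)^{1/2}\le\sqrt{\bar q}.$$
The three-lines theorem, applied on each half of the strip, gives (11). ∎

The next lemma adapts the classical interpolation proof of Bernstein's inequality [13] to a strip.

**Lemma 4:** Let $g$ be analytic with $|g|\le M$ on $|\operatorname{Im}w|<b$, and let $|g|\le1$ on $\mathbb R$. Then $|g'(0)|\le(1+\operatorname{arsinh}M)/b$.

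*Proof:* Fix $\tau>0$ and $0<b_1<b$. Integrate $g(w)/(w^2\cos\tau w)$ around the rectangle with sides $\operatorname{Re}w=\pm j\pi/\tau$ and $\operatorname{Im}w=\pm b_1$.

The residue at $0$ is $g'(0)$. The residue at $w_k=(k+\frac12)\pi/\tau$ has modulus at most $1/(\tau w_k^2)$, and these bounds sum over $k\in\mathbb Z$ to $\tau$.

On the vertical sides $|\cos\tau w|\ge1$, so their contribution vanishes as $j\to\infty$. On the horizontal sides $|\cos\tau w|\ge\sinh\tau b_1$, so each contributes at most $\pi M/(b_1\sinh\tau b_1)$. Letting $b_1\to b$ gives
$$|g'(0)|\le\tau+\frac{M}{b\sinh\tau b}.$$
Choose $\tau$ with $\sinh\tau b=M$. ∎

### C. Error Bound

**Theorem 1:** Let $p=1$ and $\ell=\max_{(x,u)\in\mathcal Z}|Cx|$. For the reference (7), every design of order $\bar q$ and every feasible $x(0)$ satisfy
$$\|e\|_{\rm rms}\ \ge\ \sigma-\frac{2\ell\,(\ln\bar q+4)}{\pi\sqrt q}. \tag{12}$$

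*Proof:* After scaling the output and the reference, assume $\ell=1$. By Lemma 1(ii), each $f_t$ satisfies the hypotheses of Lemma 3, and $y_r(t+\cdot)$ has the form (7). Let $h$ and $g$ be the resulting functions. The derivative of $p_w(\vartheta)$ at $w=0$ is $\cos\vartheta$. Lemma 4 with $b=\pi/2$ and $M=\sqrt{\bar q}$ gives
$$\mathbb E\Big[h\sum_j\cos\theta_j\Big]=g'(0)\le\frac2\pi\big(1+\operatorname{arsinh}\sqrt{\bar q}\big)\le\frac{\ln\bar q+4}{\pi}. \tag{13}$$
The last step uses $\operatorname{arsinh}s\le\ln s+\ln(1+\sqrt2)$ for $s\ge1$. By the Cauchy–Schwarz inequality,
$$\sigma\big(\mathbb E(h-Y_d)^2\big)^{1/2}\ge\mathbb E[Y_d(Y_d-h)]\ge\sigma^2-\frac{a(\ln\bar q+4)}{\pi}.$$
Now apply (10) and Lemma 1(iii). ∎

**Remark 2:** The bound does not involve $N$, $K$, the weights, the terminal set or the added frequencies. It does not conflict with [1], because (7) is not admissible when $\sigma\sqrt q>\ell$. It is a limit of the structure (4), (5), and other controllers can avoid it; see Section V.

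## IV. General and Unit-Delay Cases

The designs below pass the reference through a bounded nonlinearity and approximate the result with few frequencies. The frequencies must be fixed before the reference is known. The approximation must also hold at every time, because the constraint is hard.

### A. Choice of Frequencies

Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $S$, with multiplicity. A *unit signal* is a signal $q^{-1/2}\sum_j\gamma_j\lambda_j^t$ with $\gamma\in\mathbb C^q$ and $\|\gamma\|\le1$. Its modulus is at most $1$.

**Lemma 5:** For every integer $D\ge1$ and $\delta\in(0,1)$, there is a set $\Lambda\subset\mathbb T$ with
$$|\Lambda|\le c\,qD^3\delta^{-2}\ln(2q/\delta),$$
where $c$ is an absolute constant, that has the following property. Every product of at most $D$ unit signals is within $\delta$, uniformly on $\mathbb Z$, of a signal with spectrum in $\Lambda$.

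*Proof:* Put $1$ in $\Lambda$ for the empty product. Fix $1\le k\le D$, vectors $\gamma^1,\dots,\gamma^k$ in the unit ball, and $\zeta\in\mathbb T^q$. For independent uniform indices $J_1,\dots,J_k\in\{1,\dots,q\}$, define
$$X=\prod_{i=1}^k\sqrt q\,\gamma^i_{J_i},\qquad U=\prod_{i=1}^k\zeta_{J_i}.$$
When $\zeta_j=\lambda_j^t$, the mean $\mathbb E[XU]$ is the product of the $k$ unit signals at time $t$. Also $\mathbb E|X|^2\le1$. Let $\tilde X$ be the projection of $X$ onto the disc of radius $4/\delta$. Then $\mathbb E|X-\tilde X|\le\delta/4$.

Draw $n_s$ independent copies of $(J_1,\dots,J_k)$. The centered real and imaginary parts of $\tilde XU$ have variance at most $1$ and modulus at most $8/\delta$. Apply Bernstein's concentration inequality to each part, with deviation $\delta/8$. For fixed parameters, the sample mean of $\tilde XU$ then differs from its expectation by more than $\delta/4$ with probability at most $4e^{-n_s\delta^2/200}$.

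As a function of $(\gamma^1,\dots,\gamma^k,\zeta)$, the variable $\tilde XU$ is $2kq^{k/2}$-Lipschitz in the maximum norm. The parameter set is bounded and lies in a space of real dimension $2q(k+1)$. It therefore has a net of mesh $\delta/(16kq^{k/2})$ whose cardinality has logarithm $O(qk^2\ln(2q/\delta))$.

By a union bound, some sample of size $n_s=O(qk^2\delta^{-2}\ln(2q/\delta))$ has deviation at most $\delta/4$ on the whole net. Its deviation is then at most $\delta/2$ for all parameters, so its mean is within $\delta$ of $\mathbb E[XU]$.

At $\zeta_j=\lambda_j^t$, this sample mean is a signal whose frequencies are the sampled products $\lambda_{J_1}\cdots\lambda_{J_k}$. Take the union of these frequencies over $k\le D$. ∎

**Lemma 6:** Let $\mathcal K$ be a compact convex neighborhood of the origin in a finite-dimensional Euclidean space. Suppose $F:\mathbb R^L\to\mathcal K$ extends to an entire function with
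$$\|F(w)\|\le M_0\exp\Big(\kappa\sum_{i=1}^L|\operatorname{Im}w_i|\Big),\qquad M_0\ge1. \tag{14}$$
For $\sigma,\delta>0$, there is a constant $c$, independent of $q$ and $S$, such that the following holds. There is a set $\Lambda\subset\mathbb T$, closed under conjugation and containing $\lambda_1,\dots,\lambda_q$, with
$$\ln|\Lambda|\le\frac\pi2\kappa L\sigma\sqrt q+c\ln(2q). \tag{15}$$
For all real signals $s_1,\dots,s_L$ with spectrum in $\{\lambda_1,\dots,\lambda_q\}$ and RMS value at most $\sigma$, there is a signal $f$ with spectrum in $\Lambda$ such that
$$f(t)\in\mathcal K\ \ (t\in\mathbb Z),\qquad\|f-F(s_1,\dots,s_L)\|_{\rm rms}\le\delta .$$

*Proof:* Let $H=\sigma\sqrt q+H_0$, where $H_0\ge1$ is a constant chosen below. On the open unit polydisc, define
$$\varphi(\rho)=F(H\operatorname{artanh}\rho_1,\dots,H\operatorname{artanh}\rho_L). \tag{16}$$
Write $s=(s_1,\dots,s_L)$. Each $s_i/(\sigma\sqrt q)$ is a unit signal. Hence $|s_i(t)|<H$ and $\varphi(s(t)/H)\in\mathcal K$.

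*Step 1: $\varphi(s/H)$ is close to $F(s)$.* For $|y|\le H/2$ we have $|H\operatorname{artanh}(y/H)-y|\le|y|^3/H^2$. Consequently, for all $|y|<H$,
$$\min\{1,\,|H\operatorname{artanh}(y/H)-y|\}\le2|y|H^{-2/3}.$$
By (14) and Cauchy's estimate, $F$ is bounded and Lipschitz on $\mathbb R^L$. Thus $\|\varphi(s/H)-F(s)\|_{\rm rms}=O(H_0^{-2/3})$, uniformly in $q$, $S$ and $s$. Fix $H_0$ so that this is at most $\delta/3$.

*Step 2: approximation with few frequencies.* Choose $\eta>0$ with $\eta\max_{\zeta\in\mathcal K}\|\zeta\|\le\delta/3$. Then choose $0<\delta_1<\min\{1,\delta/3\}$ so that the ball of radius $\delta_1$ lies in $\eta\mathcal K$.

On the unit disc, $|\operatorname{Im}\operatorname{artanh}\rho|<\pi/4$. So $\|\varphi\|\le M:=M_0e^{\pi\kappa LH/4}$. The Taylor coefficients $\varphi_\alpha$ are real, and Cauchy's estimate gives $\|\varphi_\alpha\|\le M$. With $\varrho=\sigma\sqrt q/H\le1-1/H$,
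$$\varphi(s/H)=\sum_\alpha\varphi_\alpha\,\varrho^{|\alpha|}\prod_{i=1}^L\Big(\frac{s_i}{\sigma\sqrt q}\Big)^{\alpha_i}.$$
Moreover,
$$\sum_\alpha\varrho^{|\alpha|}\le H^L,\qquad\sum_{|\alpha|>D}\varrho^{|\alpha|}\le\varrho^{D/2}(1-\sqrt\varrho)^{-L}\le e^{-D/(2H)}(2H)^L .$$
Truncation at degree $D=\lceil2H\ln(2M(2H)^L/\delta_1)\rceil=O(q)$ therefore costs at most $\delta_1/2$.

Apply Lemma 5 to the remaining products with tolerance $\delta_1/(2MH^L)$. Add the conjugate frequencies and the $\lambda_j$ to $\Lambda$, and take the real part. This gives a real signal $\tilde f$ with spectrum in $\Lambda$ that is uniformly within $\delta_1$ of $\varphi(s/H)$. Since $\ln|\Lambda|\le2\ln M+O(\ln(2q))$, (15) holds.

*Step 3: restoring the constraint.* We have $\tilde f(t)\in(1+\eta)\mathcal K$. Thus $f=\tilde f/(1+\eta)$ takes values in $\mathcal K$, and $\|f-\tilde f\|=\eta\|f\|\le\delta/3$. The three errors sum to at most $\delta$. ∎

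**Remark 3:** The conformal map in (16) is, up to scale, the inverse of the one in Lemma 3. The factor $\delta^{-2}$ in Lemma 5 corresponds to the square root in the bound $\sum|h_k|\le\sqrt{\bar q}$. These two correspondences make the constants in (12) and (15) agree.

### B. General Case

**Theorem 2:** Fix a plant satisfying (A1) and (A2), and fix $\sigma,\varepsilon>0$. There is a constant $c$ such that, for every exosystem of any order $q$ satisfying (A3) and (A4), and every $N\ge n$, some design with horizon $N$ and order
$$\bar q\le e^{c\sqrt q}$$
is $\varepsilon$-optimal on $\mathcal R_\sigma$ and feasible on a neighborhood of the origin.

*Proof:* A *loop* of length $W$ is a trajectory $\zeta$ of (1) on $\mathbb Z$ that vanishes outside $\{0,\dots,W-1\}$. The loops form a finite-dimensional space. The loops with values in $\mathcal Z$ form a compact convex neighborhood $\mathcal K$ of its origin. Let $G\zeta\in\mathbb R^{pW}$ list the outputs of $\zeta$, and put
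$$\Delta(b)=W^{-1/2}\min_{\zeta\in\mathcal K}\|G\zeta-b\|,\qquad b(t)=(y_r(t),\dots,y_r(t+W-1)).$$

*Step 1: long loops are nearly optimal.* All constants in this step depend only on the plant. Take an admissible trajectory $z$ and a time $t\ge0$. Let $\eta=W^{-1/3}$, and set
$$\chi(k)=\big(\min\{1,\ \eta k,\ \eta(W-n-k)\}\big)_+,\qquad\tilde z(k)=\chi(k)z(t+k).$$
Then $\tilde z(k)\in\mathcal Z$. The sequence $\tilde z$ satisfies the state equation with the additive disturbance
$$w(k)=(\chi(k+1)-\chi(k))\,x(t+k+1),$$
which is $O(\eta)$ and vanishes outside $\{0,\dots,W-n-1\}$.

With $K_0$ as in Lemma 2, define $z^c=(x^c,K_0x^c)$ by
$$x^c(k+1)=(A+BK_0)x^c(k)+w(k),\qquad x^c(k)=0\ \ (k\le0).$$
Then $z^c$ vanishes for $k\ge W$, and $-z^c(k)\in c_1\eta\mathcal Z$ for a constant $c_1$. Hence $\zeta=(\tilde z-z^c)/(1+c_1\eta)$ belongs to $\mathcal K$.

The difference $\zeta(k)-z(t+k)$ is $O(\eta)$ where $\chi(k)=1$. It is $O(1)$ at the other $O(W^{1/3})$ indices of the block. Therefore
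$$\Delta(b(t))\le\Big(\frac1W\sum_{k=0}^{W-1}\|Cx(t+k)-y_r(t+k)\|^2\Big)^{1/2}+O(W^{-1/3}).$$
Take RMS values over $t$, and then the infimum over $z$. For a $W$ that depends only on the plant and $\varepsilon$,
$$\|\Delta(b(\cdot))\|_{\rm rms}\le e_{\rm opt}(r(0))+\varepsilon/4 . \tag{17}$$

*Step 2: a smooth choice of loop.* For $\beta>0$, let $\Phi(b)$ minimize $\|G\zeta-b\|^2+\beta^2\|\zeta\|^2$ over $\mathcal K$. The pair $(G\Phi(b),\beta\Phi(b))$ is the projection of $(b,0)$ onto a convex set, so $\Phi$ is Lipschitz. For small $\beta$, we have $W^{-1/2}\|G\Phi(b)-b\|\le\Delta(b)+\varepsilon/8$ for all $b$.

Let $F$ be the convolution of $\Phi$, in each of its $L=pW$ variables, with the probability density proportional to $(\sin(\kappa s/4)/s)^4$. By convexity, $F$ takes values in $\mathcal K$. It is entire and satisfies (14), because
$$\Big|\frac{\sin(\kappa w/4)}{w}\Big|\le c_\kappa\frac{e^{\kappa|\operatorname{Im}w|/4}}{1+|\operatorname{Re}w|}.$$
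The density has first absolute moment $O(1/\kappa)$, so $F\to\Phi$ uniformly as $\kappa\to\infty$. Fix $\kappa$ so that
$$W^{-1/2}\|GF(b)-b\|\le\Delta(b)+\varepsilon/4\quad\text{for all }b. \tag{18}$$
None of $W$, $\kappa$ and $F$ depends on the exosystem.

*Step 3: overlapping the loops.* Apply Lemma 6 to the $L$ components of $b(t)$, with $\delta$ so small that $W^{-1/2}\|G\|\delta\le\varepsilon/4$. This gives one set $\Lambda$, with $\ln|\Lambda|=O(\sqrt q)$, that serves all $r(0)\in\mathcal R_\sigma$. For each such $r(0)$, it gives a signal $f(t)\in\mathcal K$ with spectrum in $\Lambda$. By (17) and (18),
$$W^{-1/2}\|Gf-b\|_{\rm rms}\le e_{\rm opt}(r(0))+3\varepsilon/4 .$$

Write $f(\tau)[k]$ for the value of the loop $f(\tau)$ at time $k$. Define
$$z_s(t)=\frac1W\sum_{\tau\in\mathbb Z}f(\tau)[t-\tau]=\frac1W\sum_{k=0}^{W-1}f(t-k)[k].$$
The first expression is a locally finite sum of shifted loops, so $z_s$ is a trajectory of (1). The second shows that $z_s(t)\in\mathcal Z$ and that $z_s$ has spectrum in $\Lambda$.

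Block $k$ of $b(t-k)$ equals $y_r(t)$. Convexity of the squared norm and time averaging therefore give
$$\|Cx_s-y_r\|_{\rm rms}\le W^{-1/2}\|Gf-b\|_{\rm rms}.$$
Lemma 2 with $\delta=\varepsilon/4$ completes the proof. ∎

**Corollary 1:** Fix a plant satisfying (A1) and (A2), with $p=1$ and $C\ne0$, and fix $\sigma>0$. Let $\bar q_\varepsilon(q)$ be the least integer such that every exosystem of order $q$ satisfying (A3) and (A4) has a design of at most that order which is $\varepsilon$-optimal on $\mathcal R_\sigma$. For every sufficiently small fixed $\varepsilon>0$,
$$\ln\bar q_\varepsilon(q)=\Theta(\sqrt q)$$
as $q\to\infty$ through even values.

*Proof:* The upper bound is Theorem 2. For the lower bound, we find multisines whose optimal error stays below $\sigma$ by a fixed margin.

By controllability, there is a loop $\zeta\in\mathcal K$ of length $W=2n$ whose output $o(k)$ is not identically zero. Choose the independent frequencies $\omega_j$ in a fixed interval on which $|\sum_ko(k)e^{-i\omega k}|\ge c_0>0$. The sinusoidal trajectories $\sum_\tau e^{i\omega_j\tau}\zeta(t-\tau)$ have nonzero outputs, so (A4) holds.

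For $y_r$ as in (7), let $s(t)=\sum_ko(k)y_r(t+k)$. It is a sum of independent tones, so $\mathbb Es^2\ge c_0^2\sigma^2$ and $\mathbb Es^4\le3(\mathbb Es^2)^2$. Hölder's inequality gives $\mathbb E|s|\ge c_0\sigma/\sqrt3$.

For $\beta\in(0,1]$, the trajectory $(\beta/W)\sum_\tau\operatorname{sign}(s(\tau))\zeta(t-\tau)$ is admissible. Its output is bounded by $\beta\ell$, and the time average of its product with $y_r$ is $(\beta/W)\mathbb E|s|$. Thus
$$e_{\rm opt}^2\le\sigma^2-\frac{2\beta c_0\sigma}{\sqrt3\,W}+\beta^2\ell^2 .$$
A small $\beta$ gives $e_{\rm opt}\le\sigma-2\varepsilon_0$, with $\varepsilon_0>0$ independent of $q$. For $\varepsilon\le\varepsilon_0$, Theorem 1 forces $\ln\bar q\ge\pi\varepsilon_0\sqrt q/(2\ell)-4$. ∎

**Remark 4:** The artificial references of [3] correspond to taking all $k_0$-th roots of unity in Lemma 2, where $k_0$ is the period. Their order $mk_0$ is unbounded for fixed $q$, whereas Theorem 2 does not depend on the period. Theorem 2 counts decision variables only. Its terminal set is convex and compact, but it may need infinitely many linear inequalities.

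### C. Unit-Delay Case

Consider the plant
$$x(t+1)=u(t),\qquad y=x,\qquad\mathcal Z=[-1,1]^2. \tag{19}$$
Its admissible outputs are all signals bounded by $1$. Assumption (A4) holds with $\Pi_0=Q^e$ and $\Gamma_0=Q^eS$.

Let $\mathcal B_\kappa$ be the set of continuous functions $F:\mathbb R\to[-1,1]$ whose distributional Fourier transform is supported in $[-\kappa,\kappa]$. These are the *limiters of type $\kappa$*. Two classical facts are used [13], [14, Theorem 7.3.1]. First, a function $F:\mathbb R\to[-1,1]$ lies in $\mathcal B_\kappa$ if and only if it has an entire extension with $|F(w)|\le e^{\kappa|\operatorname{Im}w|}$. Second, every such function satisfies $|F'|\le\kappa$ on $\mathbb R$.

With $Y$ the Gaussian variable of Section III-A, define
$$\mathcal E(\sigma,\kappa)=\inf_{F\in\mathcal B_\kappa}\big(\mathbb E(F(Y)-Y)^2\big)^{1/2}. \tag{20}$$

**Theorem 3:** Consider plant (19) and fix $\sigma,\kappa,\delta>0$. For all sufficiently large even $q$ and every multisine exosystem of order $q$, the designs of order
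$$\bar q\le\exp\Big(\frac\pi2\,\kappa\,\sigma\sqrt q\Big) \tag{21}$$
have the following properties.

(i) Every such design has $\|e\|_{\rm rms}\ge\mathcal E(\sigma,\kappa)-\delta$ for all references (7) and all feasible $x(0)$.

(ii) Some such design has $\|e\|_{\rm rms}\le\mathcal E(\sigma,\kappa)+\delta$ for all references (7) and all feasible $x(0)$.

*Proof:* (i) Suppose the claim fails along a sequence $d\to\infty$. Lemmas 1 and 3 give functions $h_d$ and $g_d$ that satisfy (11), with $|h_d|\le1$ and
$$\big(\mathbb E(h_d-Y_d)^2\big)^{1/2}\le\mathcal E(\sigma,\kappa)-\delta/2 .$$

*Step 1: a limiting limiter.* The nonnegative measures $\mathbb E[(1\pm h_d)\mathbf 1\{Y_d\in\cdot\}]$ are tight, and their sum converges to twice the law of $Y$. Along a subsequence both converge weakly. So there is a measurable $F:\mathbb R\to[-1,1]$ with
$$\mathbb E[h_d\,\phi(Y_d)]\to\mathbb E[F(Y)\phi(Y)] \tag{22}$$
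for every bounded continuous $\phi$. By (8), this extends to continuous $\phi$ of at most exponential growth.

For bounded continuous $\phi$, apply the Cauchy–Schwarz inequality to $\mathbb E[(h_d-Y_d)\phi(Y_d)]$ and pass to the limit. Such $\phi$ are dense in the Gaussian $L^2$ space, so
$$\big(\mathbb E(F(Y)-Y)^2\big)^{1/2}\le\mathcal E(\sigma,\kappa)-\delta/2 . \tag{23}$$

*Step 2: the limit of $g_d$.* We use the likelihood expansion familiar from Le Cam's local asymptotic normality. By (9), uniformly in $\vartheta$,
$$\ln p_w(\vartheta)=w\cos\vartheta-\tfrac12w^2\sin^2\vartheta+O(|w|^3).$$
Put $w=as$ with $s\in\mathbb R$ fixed, and recall that $a^2d=2\sigma^2$. The law of large numbers and tightness of $Y_d$ give
$$\prod_jp_{as}(\theta_j)-e^{sY_d-\sigma^2s^2/2}\to0\quad\text{in probability}.$$
The product has mean square $(\cosh as)^d\le e^{\sigma^2s^2}$. The exponential is bounded in $L^2$ by (8). Hence the convergence also holds in $L^1$, and (22) yields
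$$g_d(as)\to\mathbb E\big[F(Y)e^{sY-\sigma^2s^2/2}\big]=\mathbb EF(Y+\sigma^2s).$$

*Step 3: the type of $F$.* By (11) and (21),
$$|g_d(as)|\le e^{\kappa\sigma^2|\operatorname{Im}s|}\qquad\text{for }|\operatorname{Im}s|<\frac{\pi}{2a}.$$
These strips exhaust $\mathbb C$. By Vitali's theorem, the limit in Step 2 extends to an entire function with the same bound. So $y\mapsto\mathbb EF(Y+y)$ belongs to $\mathcal B_\kappa$.

The Fourier transform of this function is that of $F$ multiplied by a Gaussian, which is smooth and has no zeros. Hence the transform of $F$ is also supported in $[-\kappa,\kappa]$. Thus $F$ agrees almost everywhere with a member of $\mathcal B_\kappa$, and (23) contradicts (20).

(ii) Choose a member of $\mathcal B_\kappa$ that nearly attains (20), and replace its argument $y$ by $\mu y$, with $\mu<1$ close to $1$. By dominated convergence, this gives $F\in\mathcal B_{\mu\kappa}$ with error at most $\mathcal E(\sigma,\kappa)+\delta/4$. By equidistribution, the central limit theorem and (8), for large $q$,
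$$\|F(y_r)-y_r\|_{\rm rms}=\big(\mathbb E(F(Y_d)-Y_d)^2\big)^{1/2}\le\mathcal E(\sigma,\kappa)+\delta/2 .$$

Apply Lemma 6 with $L=1$, $\mathcal K=[-1,1]$ and tolerance $\delta/4$. The resulting signal $f$ defines the admissible trajectory $(f(t),f(t+1))$. Lemma 2 with tolerance $\delta/4$ gives a design with the required error and
$$\ln\bar q\le\frac\pi2\mu\kappa\sigma\sqrt q+O(\ln q).$$
This satisfies (21) for large $q$. ∎

The last lemma describes $\mathcal E$ for small signals and for high accuracy. Put $\mathcal E(\sigma,\infty)^2=\mathbb E(\operatorname{sat}Y-Y)^2$. This is the limit of $e_{\rm opt}^2$ for (7) and (19).

**Lemma 7:** (i) For all $\sigma,\kappa>0$,
$$\sigma(1-\kappa)_+\le\mathcal E(\sigma,\kappa)\le\sigma(1-\kappa)_++\sigma^3 .$$

(ii) For fixed $\sigma$, $\mathcal E(\sigma,\kappa)^2-\mathcal E(\sigma,\infty)^2=\Theta(\kappa^{-3})$ as $\kappa\to\infty$.

*Proof:* (i) For $F\in\mathcal B_\kappa$, Gaussian integration by parts gives $\mathbb E[YF(Y)]=\sigma^2\mathbb EF'(Y)\le\kappa\sigma^2$. The Cauchy–Schwarz inequality gives the lower bound. For the upper bound, take $F(y)=\sin(\min\{\kappa,1\}y)$, and use $|\sin s-s|\le|s|^3/6$ and $\mathbb EY^6=15\sigma^6$.

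(ii) Whenever $|F|\le1$,
$$(F-y)^2-(\operatorname{sat}y-y)^2=(F-\operatorname{sat}y)^2+2|F-\operatorname{sat}y|\,(|y|-1)_+ . \tag{24}$$

For the upper bound, let $\xi$ have an even Schwartz density whose Fourier transform is supported in $[-1,1]$. Then $F(y)=\mathbb E\operatorname{sat}(y+\xi/\kappa)$ lies in $\mathcal B_\kappa$, and
$$F(y)-\operatorname{sat}y=\kappa^{-1}\big[\upsilon(\kappa(y+1))-\upsilon(\kappa(y-1))\big],$$
where $\upsilon(s)=\mathbb E(\xi-|s|)_+$ decreases faster than any power. Since $(|y|-1)_+\le|y\pm1|$, the integral of (24) is $O(\kappa^{-3})$.

For the lower bound, take a Schwartz function $\phi$ with $\phi(0)=1$ whose Fourier transform vanishes on $[-2,2]$. For every $F\in\mathcal B_\kappa$, the integral of $F(y)\phi''(\kappa(y-1))$ is zero. Two integrations by parts then give
$$\int(F(y)-\operatorname{sat}y)\,\phi''(\kappa(y-1))\,dy=\kappa^{-2}\big(1-\phi(-2\kappa)\big).$$
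The part of the integral outside $[0,2]$ is $O(\kappa^{-3})$. By the Cauchy–Schwarz inequality, $\int_0^2(F-\operatorname{sat})^2\ge c\kappa^{-3}$ for large $\kappa$, with $c>0$ independent of $F$. The Gaussian density is bounded below on $[0,2]$, so (24) gives the claim. ∎

**Remark 5:** Let $q\to\infty$ first and then $\sigma\to0$. By Theorem 3 and Lemma 7(i), the best relative error tends to $(1-\kappa)_+$. It falls linearly in $\ln\bar q$, and it reaches zero when $\ln\bar q$ equals $\pi/2$ times the peak value $\sigma\sqrt q$. For fixed $\sigma$, again with $q\to\infty$ first, Lemma 7(ii) shows that a small excess mean-square error $\varepsilon$ costs $\ln\bar q=\Theta(\varepsilon^{-1/3}\sqrt q)$.

## V. Examples

Take plant (19) and reference (7), with $\sigma=0.2$ and $5000$ tones. Then $q=10^4$ and the peak value is $20$, although the constraint is five times the RMS value. The numbers below come from the bounds above and involve no simulation.

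*Unrestricted control.* The input $u(t)=\operatorname{sat}(y_r(t+1))$ is optimal. By (8), $\Pr(|Y_d|>1+s)\le2e^{-(1+s)^2/(2\sigma^2)}$. Hence
$$e_{\rm opt}^2\le4e^{-1/(2\sigma^2)}\int_0^\infty se^{-s/\sigma^2}\,ds=4\sigma^4e^{-1/(2\sigma^2)},$$
so $e_{\rm opt}<1.6\times10^{-4}$.

*The original exosystem.* Let $\bar S=S$, as in [1]. By Kronecker's theorem, the tone amplitudes of an admissible artificial reference sum to at most $1$. Thus $\mathbb E[hY_d]\le a/2$, and the last step in the proof of Theorem 1 gives
$$\|e\|_{\rm rms}\ge\sigma-1/\sqrt q=0.19 .$$
The error is at least $95\%$ of the RMS value of the reference.

*Any enlarged exosystem.* To reduce the error to $10\%$, Theorem 1 requires $\ln\bar q\ge9\pi-4$. The artificial reference then needs more than $3\times10^{10}$ decision variables, whatever the horizon.

## VI. Conclusion

An artificial reference of order $q$ can represent the admissible references of an exosystem, but it may represent very little of a reference whose rare peaks violate the constraints. For the controller structure (4), (5) and every controllable single-output plant with $C\ne0$, a sufficiently small fixed loss in RMS error takes order $\exp(\Theta(\sqrt q))$ in the worst case. For the unit delay with equal, rationally independent tones, the limiting trade-off is that of approximation by limiters of exponential type, and the constant in the exponent is $\pi/2$. Two questions are left open: the exact trade-off for plants with general dynamics, and the number of constraints needed to implement the matching designs.
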